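\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\cp}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof of the Half-Quadratic ADMM\\
for Robust Orthogonal Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

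\begin{document}
\maketitle

\begin{abstract}
The half-quadratic alternating direction method of multipliers (HQ-ADMM) of Yang and Feng
fits a tensor by a canonical polyadic model with orthonormal factors under the Cauchy loss.
They proved that its iterates converge to a stationary point when the penalty parameter
satisfies $\tau\ge\sqrt{10}$, using a merit function with memory and nonsmooth analysis.
This paper gives a simpler proof. The decrease produced by updating the weights pays for the
disturbance that this update causes in the multiplier. Consequently the ordinary augmented
Lagrangian, read right after the multiplier update, obeys a one-step descent inequality in
all variables. The only external result needed is the classical \L ojasiewicz gradient
inequality. The argument gives convergence for every $\tau\ge3$.

\medskip\noindent
\textbf{Key words:} tensor approximation, Cauchy loss, HQ-ADMM, global convergence
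\end{abstract}

\section{Introduction}\label{sec:intro}

Multiway data are often summarized by a short sum of rank-1 tensors, and in several
applications some of the factor matrices must have orthonormal columns. A least squares fit
of this model is easily spoiled by outliers. Yang and Feng \cite{YF} therefore used the Cauchy
loss, wrote it as a minimum of weighted quadratics, and designed HQ-ADMM, which adds a weight
update to each ADMM iteration. Their main result \cite[Theorems 4.1 and 4.2]{YF} is that for
$\tau\ge\sqrt{10}$ the iterates are bounded and converge to a stationary point.

Analyses of nonconvex ADMM usually bound the step of the multiplier by the step of the last
primal block \cite{HLR,LP,WYZ}. This also works with reweighting when the weights act on an
earlier block \cite{SJCZ}. In HQ-ADMM they act on the last block, and the bound in \cite{YF}
involves two consecutive steps. This leads to a merit function with an extra variable storing
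the previous iterate, and the lag then enters the subgradient bound and the final induction.
The majorized ADMM of \cite{HP} is likewise analyzed with a memory term. We know of no proof
of the theorem other than that of Yang and Feng.

In this work we remove the lag. The proof in \cite{YF} uses only that the weight update does
not increase the augmented Lagrangian. The decrease is in fact the gap between a quadratic
majorant and the loss, while the troublesome part of the multiplier step is the
\emph{derivative} of the same gap. A nonnegative function with bounded second derivative
dominates a multiple of its squared derivative, so the decrease absorbs that part. What
remains is a smooth block descent argument for a single analytic function.

The tools are known. The half-quadratic representation goes back to \cite{GR}. Mairal
\cite[proof of Proposition 2.1]{Mai} bounded the gradient of a majorization gap by the gap in
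order to study majorization-minimization without multipliers. Our gradient estimate is the
usual one for block coordinate descent; see, e.g., \cite{XY}. The passage from the
\L ojasiewicz inequality to finite length follows \cite{AMA,AB}, and has been applied to
tensor approximation in \cite{Usc,LZ}. Our contribution is to use the gap to pay for the
multiplier ascent (Lemma \ref{lem:descent}), together with the shorter proof that results.
No lemma of \cite{YF} is assumed.

Sect.~\ref{sec:problem} recalls the model and proves the gap estimate.
Sect.~\ref{sec:alg} describes the algorithm and its stationary points.
Sect.~\ref{sec:conv} states and proves the convergence theorems, and
Sect.~\ref{sec:concl} concludes.

\section{Problem Formulation and the Optimization Model}\label{sec:problem}

\paragraph{Notations}
Calligraphic letters other than $\M$ stand for tensors in
$\mathbb R^{n_1\times\cdots\times n_d}$. We write $\|\cdot\|$ for the Euclidean (Frobenius)
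norm of any array or tuple of arrays, $\otimes$ for the outer product and $\circledast$ for
the entrywise product. Scalar functions act on tensors entry by entry, and the subscript
$\mathbf i$ runs over all entries. For a smooth function on an embedded submanifold of a
Euclidean space, $\grad$ is the orthogonal projection of its gradient onto the tangent space.

Fix $R\ge1$ and $1\le t\le d$. Let $\M_j$ be the set of matrices
$U_j=[\mathbf u_{j,1},\dots,\mathbf u_{j,R}]\in\mathbb R^{n_j\times R}$ with unit columns if
$j\le d-t$, and with orthonormal columns if $j>d-t$. Each $\M_j$ is a compact real-analytic
submanifold. For $\bs\in\mathbb R^R$ and $U=(U_1,\dots,U_d)\in\prod_j\M_j$, put
$\cp{\bs;U}:=\sum_{i=1}^R\sigma_i\bigotimes_{j=1}^d\mathbf u_{j,i}$. Since $t\ge1$, the $R$
outer products are orthonormal, so
\begin{equation}\label{eq:iso}
\|\cp{\bs;U}\|=\|\bs\|.
\end{equation}
Given a data tensor $\A$ and $\delta>0$, the model of \cite{YF} is
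\begin{equation}\label{prob:main}
\min_{\bs\in\mathbb R^R,\ U_j\in\M_j}
F(\bs,U):=\sum_{\mathbf i}\phi_\delta\big(\cp{\bs;U}_{\mathbf i}-\A_{\mathbf i}\big),
\qquad \phi_\delta(e):=\frac{\delta^2}{2}\log\Big(1+\frac{e^2}{\delta^2}\Big).
\end{equation}

\subsection{Quantitative properties of the half-quadratic gap}

For $e\in\mathbb R$ and $\omega>0$, let $\varrho(\omega):=\omega-\log\omega-1\ge0$ and
\[
w(e):=\frac{\delta^2}{\delta^2+e^2}\in(0,1],\qquad
q(e,\omega):=\frac\omega2e^2+\frac{\delta^2}2\varrho(\omega),\qquad
h(e,\omega):=q(e,\omega)-\phi_\delta(e).
\]
Primes denote derivatives in $e$. As $\phi_\delta'(e)=w(e)e$, we have
$h'(e,\omega)=(\omega-w(e))e$.

\begin{lemma}[Gap estimate]\label{lem:gap}
The function $q(e,\cdot)$ has the unique minimizer $w(e)$ and the minimum value
$\phi_\delta(e)$. For $e\in\mathbb R$ and $0<\omega\le1$,
\[
h(e,\omega)\ge\frac{\delta^2}{4}\big(\omega-w(e)\big)^2,\qquad
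|h''(e,\omega)|\le\frac98,\qquad
h'(e,\omega)^2\le\frac94\,h(e,\omega).
\]
\end{lemma}

\begin{proof}
The derivative $\partial_\omega q=\frac12(e^2+\delta^2-\delta^2/\omega)$ vanishes at
$\omega=w(e)$, where $q=-\frac{\delta^2}2\log w(e)=\phi_\delta(e)$. Moreover
$\partial_\omega^2q=\delta^2/(2\omega^2)$ is positive, and at least $\delta^2/2$ on $(0,1]$.
This proves the first assertion and the first inequality. The second inequality follows from
$h''=\omega-\phi_\delta''$ and $\phi_\delta''=2w^2-w\in[-\frac18,1]$. For the third, write
$p=h'(e,\omega)$. Taylor's formula gives
\[
0\le h\big(e-\tfrac89p,\omega\big)
\le h(e,\omega)-\tfrac89p^2+\tfrac9{16}\big(\tfrac89p\big)^2
=h(e,\omega)-\tfrac49p^2.\qedhere
\]
\end{proof}

\section{HQ-ADMM}\label{sec:alg}

Introduce weights $\W$, a copy $\T$ of $\cp{\bs;U}$, and a multiplier $\Y$. Let $\M$ be the
product manifold of all $z=(\bs,\W,U_1,\dots,U_d,\T,\Y)$ with $\W>0$ entrywise and
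$U_j\in\M_j$. The augmented Lagrangian
\[
L_\tau(z):=\sum_{\mathbf i}q(\T_{\mathbf i}-\A_{\mathbf i},\W_{\mathbf i})
-\ip{\Y}{\cp{\bs;U}-\T}+\frac\tau2\|\cp{\bs;U}-\T\|^2
\]
is real-analytic on $\M$. By \eqref{eq:iso}, its terms involving $(\bs,U)$ add up to
\begin{equation}\label{eq:part}
\frac\tau2\|\bs\|^2-\ip{\Y+\tau\T}{\cp{\bs;U}}
=\frac\tau2\|\bs\|^2-\ip{V_j\diag(\bs)}{U_j}\qquad\text{for each }j.
\end{equation}
Here the $i$th column $\mathbf v_{j,i}$ of $V_j$ is the contraction of $\Y+\tau\T$ with the
vectors $\mathbf u_{l,i}$, $l\ne j$.

\paragraph{HQ-ADMM framework}
Given $\alpha,\tau>0$ and a starting point with $U_j^0\in\M_j$, iteration $k=0,1,\dots$
computes the following, the first line for $j=1,\dots,d$ in turn:
\begin{equation}\label{alg}
\begin{aligned}
U_j^{k+1}&\in\argmin_{U_j\in\M_j}\
 L_\tau(\bs^k,\W^k,U_{<j}^{k+1},U_j,U_{>j}^k,\T^k,\Y^k)+\frac\alpha2\|U_j-U_j^k\|^2,\\
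\T^{k+1}&=\argmin_{\T}\ L_\tau(\bs^k,\W^k,U^{k+1},\T,\Y^k),\\
\Y^{k+1}&=\Y^k-\tau\big(\cp{\bs^k;U^{k+1}}-\T^{k+1}\big),\\
\bs^{k+1}&=\argmin_{\bs}\ L_\tau(\bs,\W^k,U^{k+1},\T^{k+1},\Y^{k+1}),\\
\W^{k+1}&=w(\T^{k+1}-\A).
\end{aligned}
\end{equation}
This is Algorithm 1 of \cite{YF}. Indeed, by \eqref{eq:part} and $\|U_j\|^2=R$, the first line
maximizes $\langle V_j\diag(\bs^k)+\alpha U_j^k,U_j\rangle$, which is done there by
normalizing columns or by a polar decomposition. Ties may be broken arbitrarily.

Put $\E^k:=\T^k-\A$. Then $\W^k=w(\E^k)$ for $k\ge1$. We take this to hold for $k=0$ too,
which at worst means starting the count one iteration later. The optimality condition for $\T$,
combined with the update of $\Y$, reads
\begin{equation}\label{eq:Y}
\Y^{k+1}=-\W^k\circledast\E^{k+1},\qquad k\ge0.
\end{equation}

\begin{proposition}[Stationary point system]\label{prop:kkt}
If $z\in\M$ and $\grad L_\tau(z)=0$, then
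\begin{equation}\label{eq:kkt}
\begin{cases}
\T=\cp{\bs;U},\quad \W=w(\T-\A),\quad \Y=-\W\circledast(\T-\A),&\\
\sigma_i\mathbf v_{j,i}=\tau\sigma_i^2\mathbf u_{j,i},& j\le d-t,\ 1\le i\le R,\\
V_j\diag(\bs)=U_j\Lambda_j\ \text{ for some symmetric }\Lambda_j,& j>d-t.
\end{cases}
\end{equation}
Moreover, $(\bs,U)$ is a stationary point of \eqref{prob:main}, that is, $\grad F(\bs,U)=0$.
\end{proposition}

\begin{proof}
The $\Y$-, $\W$- and $\T$-components of $\grad L_\tau=0$ give the first line. By
\eqref{eq:part}, the other components say that
$\tau\sigma_i=\ip{\mathbf v_{j,i}}{\mathbf u_{j,i}}$ and that $V_j\diag(\bs)$ is normal to
$\M_j$ at $U_j$. The normal vectors are the matrices $U_j\Lambda$, with $\Lambda$ diagonal if
$j\le d-t$ and symmetric if $j>d-t$. This gives the other two lines. Finally,
$\T=\cp{\bs;U}$ and $-\Y=\phi_\delta'(\cp{\bs;U}-\A)$, so by the chain rule $F$ and $L_\tau$
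have the same derivative in $(\bs,U)$ at this point.
\end{proof}

\begin{remark}
System \eqref{eq:kkt} is system (3.20) of \cite{YF}, except that we keep a factor $\sigma_i$
in the second line. That factor is present in (3.16) of \cite{YF} and is cancelled afterwards.
The two forms agree when $\sigma_i\ne0$, and the cancelled form can be false for a limit with
$\sigma_i=0$. For example, take $d=3$, $t=R=1$, $n_j=2$ and
$\A=\mathbf e_2\otimes\mathbf e_1\otimes\mathbf e_1$. Then $\mathbf u_{j,1}=\mathbf e_1$,
$\sigma_1=0$, $\T=0$, $\W=w(-\A)$, $\Y=\W\circledast\A$ is a fixed point of \eqref{alg}, but
$\mathbf v_{1,1}=w(1)\mathbf e_2\ne\tau\sigma_1\mathbf u_{1,1}$. This correction does not
affect stationarity for \eqref{prob:main}.
\end{remark}

\section{Convergence of HQ-ADMM}\label{sec:conv}

We record the variables both at the end of an iteration and right after its multiplier update:
\[
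x^k:=(\bs^k,\W^k,U^k,\T^k,\Y^k),\qquad
z^k:=(\bs^{k-1},\W^{k-1},U^k,\T^k,\Y^k),\qquad k\ge1.
\]
The algorithm passes from $z^k$ to $z^{k+1}$ by updating each block once, from left to right.
Write $s_k:=\|z^{k+1}-z^k\|$ and $\Delta_\T^k:=\T^k-\T^{k-1}$, and similarly for the other
blocks. Note that $\|x^k-z^k\|\le s_k$. The next two theorems contain Theorems 4.1 and 4.2 of
\cite{YF}, which assume $\tau\ge\sqrt{10}$.

\begin{theorem}[Subsequential convergence]\label{th:sub}
Let $\{x^k\}$ be generated by \eqref{alg} with $\tau\ge3$ and $\alpha>0$. Then
\begin{enumerate}
\item $\{x^k\}$ is bounded;
\item $\{L_\tau(z^k)\}$ is bounded, nonincreasing and convergent, and if $\tau\ge\sqrt{10}$,
so is the merit sequence $\tilde L^k:=L_\tau(x^k)+\frac2\tau\|\Delta_\T^k\|^2$ of \cite{YF};
\item $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and $\|\cp{\bs^k;U^k}-\T^k\|\to0$. Every limit point
of $\{x^k\}$ satisfies \eqref{eq:kkt}, and its part $(\bs^*,U^*)$ is a stationary point of
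\eqref{prob:main}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Global convergence]\label{th:global}
If $\tau\ge3$ and $\alpha>0$, then $\sum_k\|x^{k+1}-x^k\|<\infty$. Hence the whole sequence
$\{x^k\}$ converges, and its limit is stationary in the sense of Theorem \ref{th:sub}.
\end{theorem}

\subsection{Proof of Theorem \ref{th:sub}}

Throughout, $\tau\ge3$ and $k\ge1$. The first lemma is the main step.

\begin{lemma}[One-step descent]\label{lem:descent}
There is $c>0$ such that $L_\tau(z^k)-L_\tau(z^{k+1})\ge c\,s_k^2$ for all $k$.
\end{lemma}

\begin{proof}
Let $P_k$ be the total decrease of $L_\tau$ over the updates of $\bs,\W,U,\T$ between $z^k$
and $z^{k+1}$. By Lemma \ref{lem:gap}, the update of $\W$ contributes exactly
\[
G_k:=\sum_{\mathbf i}h(\E^k_{\mathbf i},\W^{k-1}_{\mathbf i})
\ \ge\ \frac{\delta^2}4\|\Delta_\W^k\|^2 .
\]
The subproblems for $\bs$ and $\T$ are $\tau$-strongly convex, and $U_j^k$ is feasible in the
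subproblem for $U_j$. Hence
\begin{equation}\label{eq:P}
P_k\ge\frac\tau2\|\Delta_{\bs}^k\|^2+G_k+\frac\alpha2\|\Delta_U^{k+1}\|^2
+\frac\tau2\|\Delta_\T^{k+1}\|^2 .
\end{equation}
The update of $\Y$ increases $L_\tau$ by $\|\Delta_\Y^{k+1}\|^2/\tau$. By \eqref{eq:Y} and
$\W^k=w(\E^k)$,
\begin{equation}\label{eq:dY}
\begin{aligned}
\Delta_\Y^{k+1}&=-\W^k\circledast\Delta_\T^{k+1}+(\W^{k-1}-\W^k)\circledast\E^k\\
&=-\W^k\circledast\Delta_\T^{k+1}+h'(\E^k,\W^{k-1}).
\end{aligned}
\end{equation}
The weights lie in $(0,1]$, so Lemma \ref{lem:gap} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:key}
\|\Delta_\Y^{k+1}\|^2\le\Big(\|\Delta_\T^{k+1}\|+\frac32\sqrt{G_k}\Big)^2
\le\Big(\frac2\tau+\frac94\Big)\Big(\frac\tau2\|\Delta_\T^{k+1}\|^2+G_k\Big)
\le\frac{35}{12}P_k .
\end{equation}
Therefore $L_\tau(z^k)-L_\tau(z^{k+1})=P_k-\|\Delta_\Y^{k+1}\|^2/\tau\ge P_k/36$. By
\eqref{eq:P} and \eqref{eq:key}, the squared norm of each block of $z^{k+1}-z^k$ is at most a
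constant times $P_k$.
\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
All $z^k$ lie in a set $K\subset\M$ that is a product of compact sets, one for each block.
\end{lemma}

\begin{proof}
Write $z^k=(\bs,\W,U,\T,\Y)$ and $\X=\cp{\bs;U}$. Substituting
$\Y=-\W\circledast(\T-\A)$ from \eqref{eq:Y} and completing the square, we get
\[
2L_\tau(z^k)=\sum_{\mathbf i}\Big[\delta^2\varrho(\W_{\mathbf i})
+\W_{\mathbf i}(\X_{\mathbf i}-\A_{\mathbf i})^2
+(\tau-\W_{\mathbf i})(\X_{\mathbf i}-\T_{\mathbf i})^2\Big].
\]
Each term is nonnegative, hence at most $2L_\tau(z^1)$ by Lemma \ref{lem:descent}. The first
term keeps the weights in an interval $[\epsilon,1]$ with $\epsilon>0$. The second then bounds
$\X$, and so $\bs$ by \eqref{eq:iso}. The third bounds $\T$, and so $\Y$. Each $\M_j$ is
already compact.
\end{proof}

\begin{lemma}[Gradient bound]\label{lem:grad}
There is $C>0$ such that $\|\grad L_\tau(z^k)\|\le Cs_k$ for all $k$.
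\end{lemma}

\begin{proof}
Fix a block, and let $\bar z$ be the point reached just after that block is updated on the way
from $z^k$ to $z^{k+1}$. Then $\bar z\in K$ and $\|\bar z-z^k\|\le s_k$. Consider the
component of $\grad L_\tau(\bar z)$ in that block. By optimality it is zero for $\bs,\W,\T$,
and it is the tangential part of $-\alpha\Delta_{U_j}^{k+1}$ for $U_j$. For $\Y$ it equals
$\Delta_\Y^{k+1}/\tau$. In each case its norm is at most $\max\{\alpha,1/\tau\}s_k$. The
smooth map $\grad L_\tau$ is Lipschitz on the compact set $K$, so replacing $\bar z$ by $z^k$
changes this component by at most a constant times $s_k$. Now sum over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sub}]
Both $z^k$ and $x^k$ lie in $K$, on which $L_\tau$ is bounded. With Lemma \ref{lem:descent},
this gives point 1, the first half of point 2, and $\sum_ks_k^2<\infty$. Thus the steps of
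every block are square summable. By \eqref{eq:iso} and the update of $\Y$,
\[
\|\cp{\bs^k;U^k}-\T^k\|\le\|\Delta_{\bs}^k\|+\|\Delta_\Y^k\|/\tau\to0 .
\]
Since $s_k\to0$, the sequences $\{x^k\}$ and $\{z^k\}$ have the same limit points, and
$\grad L_\tau$ vanishes there by Lemma \ref{lem:grad}. Proposition \ref{prop:kkt} completes
point 3.

It remains to check that the bounded sequence $\{\tilde L^k\}$ is nonincreasing, a fact not
used elsewhere in this paper. Put $a_k=\|\Delta_\T^k\|$. As $h'(\E^{k-1},\W^{k-1})=0$ and
$|h''|\le\frac98$, identity \eqref{eq:dY} gives
$\|\Delta_\Y^{k+1}\|^2\le(a_{k+1}+\frac98a_k)^2\le3a_{k+1}^2+2a_k^2$, where the last step is
Cauchy--Schwarz with $\frac13+\frac{81}{128}<1$. Between $x^k$ and $x^{k+1}$ the primal
updates lower $L_\tau$ by at least $\frac\tau2a_{k+1}^2$. Hence
$\tilde L^k-\tilde L^{k+1}\ge(\frac\tau2-\frac5\tau)a_{k+1}^2\ge0$ for $\tau\ge\sqrt{10}$.
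\end{proof}

\subsection{Proof of Theorem \ref{th:global}}

We use the \L ojasiewicz gradient inequality \cite{Loj} (see also \cite{AMA}): \emph{if $f$ is
real-analytic near $p\in\mathbb R^n$, then there are $\theta\in(0,1)$ and $C_0>0$ such that}
\begin{equation}\label{eq:loj}
|f(y)-f(p)|^\theta\le C_0\|\nabla f(y)\|\qquad\text{\emph{for all $y$ near $p$.}}
\end{equation}
It holds for $L_\tau$ near each point of $\M$, with $\grad$ in place of $\nabla$. To see this,
apply \eqref{eq:loj} to $L_\tau\circ\psi$ for a local analytic parametrization $\psi$, and use
$\nabla(L_\tau\circ\psi)=(D\psi)^\top(\grad L_\tau)\circ\psi$.

\begin{proof}[Proof of Theorem \ref{th:global}]
Let $L^*=\lim_kL_\tau(z^k)$ and $r_k=L_\tau(z^k)-L^*\ge0$. The limit points of $\{z^k\}$ form
a compact subset of $\M$ on which $L_\tau=L^*$. Cover it by finitely many open neighborhoods
of its points on which the \L ojasiewicz inequality holds, and let $\theta$ be the largest of
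their exponents. For all large $k$, the point $z^k$ lies in one of these neighborhoods and
$r_k\le1$. Lemma \ref{lem:grad} then gives $r_k^\theta\le C_1s_k$, with $C_1$ independent
of $k$. If $r_k>0$, the concavity of $r\mapsto r^{1-\theta}$ and Lemma \ref{lem:descent} yield
\[
r_k^{1-\theta}-r_{k+1}^{1-\theta}\ \ge\ (1-\theta)\frac{r_k-r_{k+1}}{r_k^\theta}
\ \ge\ \frac{(1-\theta)c}{C_1}\,s_k .
\]
If $r_k=0$, then $r_{k+1}=s_k=0$, and the inequality between the outer terms still holds.
Summing over $k$ gives $\sum_ks_k<\infty$. So the steps of every block are summable and
$\{x^k\}$ converges. Its limit is stationary by Theorem \ref{th:sub}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Once the decrease from the weight update is kept, the augmented Lagrangian that defines
HQ-ADMM also proves its convergence. Several parts of the proof in \cite{YF} are then
unnecessary. No variable stores the previous iterate, and $\bs$ and $\W$ need not be
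eliminated to build a second merit function. One smooth gradient bound replaces both the
blockwise passage to the limit and the subdifferential estimates. Since descent and gradient
are controlled by the same step $s_k$, a telescoping sum replaces the induction on a recursion
with two lags. Like the original theorem, ours does not cover the values $\tau\in\{0.7,1\}$
used in the experiments of \cite{YF}.

\end{document}
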